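# Communication Complexity Determines the Order of the Excess Control Cost in Linear Choice-Based Systems with Measurement Noise

Claude

*Autonomous unpublished manuscript*

*Abstract* — Several agents steer a linear system to a target that depends on their private choices. They have no communication channel, but they observe a common output in noise of small intensity $\varepsilon$. We determine, up to constant factors, the worst-case extra control cost of keeping the choices private. We assume that each agent affects the output and that the targets lie in a fixed finite set satisfying a generic nondegeneracy condition. Under a quadratic terminal penalty, the extra cost has the order of the randomized communication complexity of the target matrix, capped at one, when an agent of relative degree $r$ is charged $\varepsilon^{1/(2r+1)}$ per bit. If the system is jointly controllable and has no state disturbance, every such target matrix can be realized exactly, and the cost gains a second term determined by the zero-error communication complexity. The constants depend only on the plant, the cost function and the target set. The lower bounds allow arbitrary nonlinear feedback. They follow from a theorem that simulates continuous-time signaling through the plant by a digital protocol with constant overhead.

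## I. Introduction

In a choice-based control system, each agent selects an option at the initial time, and the team must reach a state prescribed by all the selections. Wong [19] introduced such systems in order to bring Yao's communication complexity [21] into control. His model has quantized links, and he related the bits sent over them to Yao's measure. Wong and Baillieul [20] then asked how communication complexity is related to *control energy*. For bilinear systems they compared two extremes: no signaling, and signaling at negligible cost.

Guo, Wong and Liu [9] treated linear systems. Open-loop controls can realize only *compatible* target matrices, which are sums of functions of the individual choices. They found the optimal controls for these when every agent can control the system alone, and used a terminal penalty for other targets. Their feedback laws draw no inference about the choices from the trajectory. They left open the use of signaling and the case of joint controllability.

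Later work gave suboptimal inference-based controllers [13] and signaling schemes [12]. Signaling through a plant has also been studied in Witsenhausen's counterexample [8], [18] and in motion-based communication [1]. Chen and Gündüz studied its capacity [4] and designed a scheme by which a leader conveys a target to a follower [5]. To our knowledge, no earlier result determines the order of the optimal cost for general target matrices when the agents can interact through a noisy plant.

In this paper we do so for linear systems with a common noisy output. The *excess cost* is the optimal worst-case cost above that of a team to which the target is announced. Suppose that the noise intensity $\varepsilon$ is small, that the targets come from a fixed generic finite set, and, for simplicity, that all agents have relative degree $r$. With a terminal penalty, the excess cost of a target matrix $H$ has order

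$$\min\{1,\ \varepsilon^{1/(2r+1)}R(H)\}.$$

For exact realization in a jointly controllable system without state disturbance, it has order

$$\varepsilon^{1/(2r+1)}R(H)+\varepsilon R_0(H)^{2r+1}.$$

Here $R$ and $R_0$ are the bounded-error and zero-error public-coin communication complexities. The estimates are uniform in $H$ and in the number of choices. Thus Yao's measures govern a control problem whose formulation contains no bits.

The exponent has a simple source. A pulse of duration $b$ needs energy about $\varepsilon b^{-2r}$ to be seen, while waiting for it costs about $b$. The difficulty is to show that no analog strategy does substantially better.

The closest results on this point are those of Braverman and Mao [3]. They simulate interaction over a fixed binary symmetric channel with feedback at constant overhead. They also show that when senders may vary their power, energy is equivalent to external information cost. That quantity can be exponentially smaller than communication [7], so a bound on mutual information would not suffice here. Our agents may vary their power freely, but the plant integrates their inputs. We show that this smoothing permits a simulation whose cost is proportional to time plus energy, with no logarithmic loss.

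Section II formulates the problem. Section III proves the simulation theorem, and Section IV constructs the signals. Sections V and VI treat target-approaching and target-achieving control. Section VII concludes.

## II. Motivating example and problem formulation

### *A. Motivating Example*

In the rendezvous problem of [9], the horizontal distance $e$ between Alice and Bob obeys $\ddot e=u_1-u_2$. Depending on their moods, they should finish with $(e,\dot e)$ equal to $(0,0)$ or $(5,0)$. Give each of them $N$ moods, and let both observe $e$ in noise.

The rule "meet if and only if the moods agree" is incompatible. Announcing the moods through the motion takes about $\log N$ bits. We shall see that under a terminal penalty the optimal excess cost has order $\varepsilon^{1/5}$ for every $N\ge2$. For other rules, no feedback law can avoid a factor $\log N$.

### *B. Problem Setup*

Consider $L\ge2$ agents and the system

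$$dx=\Big(Ax+\sum_{l=1}^L B_lu_l\Big)dt+\sqrt\varepsilon\,G\,dw,\qquad dy=Cx\,dt+\sqrt\varepsilon\,dv \tag{1}$$

on $[0,T]$. Here $x(0)=x_0\in\mathbb R^n$, $y(0)=0\in\mathbb R^p$, $0<\varepsilon\le1$, and $w,v$ are independent standard Brownian motions. Write $B=[B_1\cdots B_L]$ and $u=(u_1,\dots,u_L)$. The $L^2$ norm in time is $\|\cdot\|$.

Agent $l$ has a private choice $\theta_l\in\{1,\dots,N_l\}$. Let $\Theta$ be the set of tuples $\theta=(\theta_1,\dots,\theta_L)$. A *target matrix* $H=(H_\theta)$ has entries in a fixed finite set $S\subset\mathbb R^n$.

A *strategy* consists of nonanticipative Borel functionals $u_l(t;\theta_l,y,\omega)$, together with a weak solution of (1) for each $\theta$ such that $E\|u\|^2<\infty$. The variable $\omega$ is a common random seed, available at time zero and independent of the noise. Remark 2 shows that it is not needed. The cost is

$$J_\theta=E\big[\|u\|^2+f\,|x(T)-H_\theta|^2\big]. \tag{2}$$

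Following [9], we consider two problems.

- In the *target-approaching* problem, $0<f<\infty$.
- In the *target-achieving* problem, written $f=\infty$, we assume that $G=0$ and $(A,B)$ is controllable. We require $x(T)=H_\theta$ almost surely and put $J_\theta=E\|u\|^2$.

Let $J^{\rm pub}(h)$ be the infimum of the cost when the target $h$ is announced to all agents. The *excess cost*, and its version for a distribution $\mu$ on $\Theta$, are

$$\Delta(H)=\inf\max_\theta\,[J_\theta-J^{\rm pub}(H_\theta)],\qquad \Delta_\mu(H)=\inf\sum_\theta\mu_\theta[J_\theta-J^{\rm pub}(H_\theta)].$$

The infima are over strategies, and each bracket is nonnegative. The criterion in [9] corresponds to uniform $\mu$.

Without noise, the optimal control for an announced target $h$ is

$$u^h(t)=B^\top e^{A^\top(T-t)}(f^{-1}I+W)^{-1}(h-e^{AT}x_0),\qquad W=\int_0^Te^{At}BB^\top e^{A^\top t}dt. \tag{3}$$

We call $u^h$ a *nominal control*.

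**Assumption 1.** Every agent affects the output. That is, its relative degree $r_l=\min\{r\ge1:CA^{r-1}B_l\ne0\}$ is finite, and hence at most $n$.

**Assumption 2.** For every $l$, the vectors $u_l^h(0)$, $h\in S$, are distinct.

Given Assumption 1, Assumption 2 only requires the nonzero differences of points of $S$ to avoid $L$ proper subspaces. It therefore holds for generic $S$.

Unless stated otherwise, constants $K,K_1,\dots$ and those implicit in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $A,B_1,\dots,B_L,C,G,x_0,T,f,S$. The value of $K$ may change between occurrences.

**Proposition 1:** Let $\rho_\theta=E\|u-u^{H_\theta}\|^2$. If $f<\infty$, then

$$\rho_\theta-K\varepsilon\le J_\theta-J^{\rm pub}(H_\theta)\le K(\rho_\theta+\varepsilon).$$

If $f=\infty$, then $J_\theta-J^{\rm pub}(H_\theta)=\rho_\theta$.

*Proof:* Put $h=H_\theta$, $\xi(t)=\int_0^te^{A(t-s)}G\,dw(s)$ and $\mathcal Lu=\int_0^Te^{A(T-t)}Bu\,dt$. Let $J^0(h)$ be the noise-free optimal cost. Expand (2) around $u^h$. The linear terms vanish, because $u^h$ is optimal and $E\xi(T)=0$. Thus

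$$J_\theta=J^0(h)+\rho_\theta+fE|\mathcal L(u-u^h)+\sqrt\varepsilon\,\xi(T)|^2 .$$

The same identity gives $J^0(h)\le J^{\rm pub}(h)\le J^0(h)+K\varepsilon$, and the first claim follows. If $f=\infty$, then $u-u^h$ lies in $\ker\mathcal L$, which is orthogonal to $u^h$. □

### *C. Communication Complexity with Prices*

We use public-coin broadcast protocols [11]. The coins and the bits already written determine who writes next, or that the protocol halts. Each bit is a function of this public information and the writer's choice. At the end each agent guesses $H_\theta$, and the protocol *errs* if any guess is wrong.

Given positive prices $\tau=(\tau_1,\dots,\tau_L)$, a bit written by agent $l$ costs $\tau_l$. Define:

- $R(H;\tau)$, the least maximum cost of a protocol that errs with probability at most $1/3$ for every $\theta$;
- $R_0(H;\tau)$, the infimum of the worst-case expected cost over protocols that almost surely do not err;
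- $D^\mu_\delta(H;\tau)$, the least maximum cost of a deterministic protocol that errs on a set of $\mu$-measure at most $\delta$.

Unit prices give the usual complexities, written $R(H)$, $R_0(H)$ and $D_\delta^\mu(H)$. Markov's inequality gives $R\le3R_0$.

If $H$ is not constant, then $R$ and $R_0$ are at least $\tau_{\min}=\min_l\tau_l$. Indeed, without communication $H$ would have to be a function of each single choice. We can therefore make the guess public at the expense of a constant factor, by having the cheapest agent announce its own.

The prices that arise from (1) are

$$\tau_l(\varepsilon)=\varepsilon^{1/(2r_l+1)}. \tag{4}$$

## III. Simulation of signaling by a protocol

A *signaling system* on $[0,T']$ consists of a seed $\omega$, nonanticipative Borel functionals $g_l(t;\theta_l,Y,\omega)\in\mathbb R^p$, and, for each $\theta$, a weak solution of

$$dY=\sum_ls_l\,dt+d\beta,\qquad s_l^{(r_l)}=g_l. \tag{5}$$

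All initial conditions are zero, $r_l\ge1$, and $\beta$ is a standard Brownian motion in a filtration to which $\omega$ belongs at time zero. We require $\mathcal E_{l,\theta}=E\|g_l\|^2<\infty$. Let $P_\theta$ be the law of $(\omega,Y)$. For arbitrary prices $\tau$, put

$$\Lambda_\theta=T'+\sum_l\tau_l^{2r_l+1}\mathcal E_{l,\theta}. \tag{6}$$

We shall sample $P_\theta$ at cost of order $\Lambda_\theta$. Two tools are needed. The first is Wilson's layered multishift coupler [17].

**Proposition 2:** Using public coins, an agent who knows $a\in\mathbb R$ can produce an integer $\nu$ with $E|\nu|\le|a|$, such that $\nu$ and the coins determine a variable $Z$ with law $N(a,1)$.

*Proof:* Let $\lambda$ be twice the norm of a standard Gaussian vector in $\mathbb R^3$. Let $U$ be independent and uniform on $[0,1)$. Put

$$\nu=\lfloor a/\lambda+U\rfloor,\qquad Z=\lambda(\nu-U+\tfrac12).$$

Given $\lambda$, the variable $Z-a$ is uniform on $(-\lambda/2,\lambda/2]$. A coordinate of a uniform point on the unit sphere in $\mathbb R^3$ is uniform on $[-1,1]$, so $Z-a$ is standard normal. Finally, $E|\nu|=|a|E\lambda^{-1}=|a|/\sqrt{2\pi}$. □

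The second tool removes the cost of zero messages. A *slotted protocol* is a finite ordered list of slots, each owned by an agent. The owner fills a slot with an integer vector determined by its choice, the coins and the earlier slots. An *event* is a slot together with a nonzero content.

Suppose that a fixed code describes each event by a nonempty binary word, given the same agent's preceding event, if any. The *weight* $V_*$ of a run is the sum, over its events, of the word length times the owner's price.

The construction below is a form of optimistic simulation with rollback [10]. Correcting the first disagreement is also a device of [2].

**Proposition 3:** There is an ordinary protocol that maintains a public estimate of all the slots. The estimate becomes correct after cost at most $9LV_*$ and then stays correct. The protocol can be made to halt, with the correct estimate, at cost at most $9LV_*+3L\max_l\tau_l$.

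*Proof:* The estimate is a list of events, called the board. It is initially empty, and unlisted slots are read as zero. An agent's *objection* is the first of its slots at which the board differs from what it would write given the earlier board entries, together with what it would write. To *post* an objection, add it to the board and erase all events in later slots.

Posting preserves the following invariant: the owner of any listed event agrees with the board in that slot and in all its earlier slots. Hence an objection is always an event, and it comes after all listed events of its owner.

Poll agent $l$ at the fictitious times $\tau_l,2\tau_l,\dots$, breaking ties by index. At each poll it uses three bits to send one of the symbols $0$, $1$, *start*, *end*, *idle*. It sends *idle* if it has no objection. Otherwise, let $c$ be the word describing its current objection, given its last listed event. If its symbols since its latest *start* form a prefix of $c$, it sends the next bit of $c$, or *end* if $c$ is complete. In all other cases it sends *start*. On *end*, the objection is decoded and posted. The cost up to fictitious time $t$ is at most $3Lt$.

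A correct initial segment of the board never changes, since nobody objects within it. By the invariant, the first incorrect slot holds zero in place of a true event. That event remains its owner's objection until it is posted, and its word $c$ is the same as in the true run. It is therefore posted within time $(|c|+2)\tau_l\le3|c|\tau_l$. Summing over true events, the board is correct by time $3V_*$.

For the last claim, halt when every agent has sent *idle* since the last posting. A board without objections is correct, and halting occurs by time $3V_*+\max_l\tau_l$. □

**Theorem 1.** There is a constant $K$, depending only on $L,p,r_1,\dots,r_L$, with the following property. For every signaling system, all prices and every $\eta>0$, there are protocols whose coins and bits determine a pair $(\omega,Y)$ as follows.

(a) For each $V>0$, a protocol of cost at most $V$ produces, for every $\theta$, a law within $\eta+K\Lambda_\theta/V$ of $P_\theta$ in total variation.

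(b) A protocol of expected cost at most $K(\Lambda_\theta+\max_l\tau_l)$ produces, for every $\theta$, a law within $\eta$ of $P_\theta$.

*Proof.* We split each signal into dyadic time scales and give each scale its own share of the noise. The resulting messages are mostly zero.

*Step 1: Bounded energy.* Switch $g_l$ off when $\int_0^t|g_l|^2$ reaches $M$. The drift is then bounded, so the modified equation has a unique law by Girsanov's theorem.

Let $F$ be the set of pairs $(\omega,Y)$ on which all the energies stay below $M$. The two drifts coincide on $F$. Girsanov's theorem, localized at the first switching time, gives both laws the same density on $F$ with respect to the law of $(\omega,\beta)$. The laws thus differ by at most $P_\theta(F^c)$, and each $\mathcal E_{l,\theta}$ increases by at most $MP_\theta(F^c)$. Both quantities tend to zero as $M\to\infty$, since the energies are integrable.

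As $\Theta$ is finite, we may therefore assume that $\|g_l\|^2\le M$ on every path. No constant in the final bounds will depend on $M$.

*Step 2: Time scales.* Fix an agent and drop its index. Divide $[0,T']$ into $m=\lceil T'/\tau\rceil$ blocks of length $b=T'/m\le\tau$. For $0\le k<m$ and $0\le z\le1$, put

$$\sigma_k(z)=\sqrt b\,s(kb+bz),\qquad e_k=\int_0^1|\sigma_k^{(r)}|^2dz=b^{2r}\int_{kb}^{(k+1)b}|g|^2dt.$$

Let $q_k$ be the Taylor polynomial of $\sigma_k$ at zero, of degree $r-1$, with its coefficients rounded to nearest integer vectors. Then $q_0=0$. With $d_k=\sigma_k-q_k$, Taylor's formula gives

$$|d_k(0)|+\|d_k'\|_{L^2(0,1)}\lesssim \mathbf 1_{k>0}+\sqrt{e_k}. \tag{7}$$

It also shows that, for $k\ge1$, the polynomial $q_k(z)-q_{k-1}(z+1)$ has integer coefficients of size $\lesssim1+\sqrt{e_{k-1}}$.

Write $\lfloor z\rfloor_j=2^{-j}\lfloor2^jz\rfloor$. For a large integer $j_*$, replace $s$ by

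$$\hat s(kb+bz)=b^{-1/2}\big[q_k(z)+d_k(\lfloor z\rfloor_{j_*})\big],\qquad 0\le z<1.$$

On block $k$ we have $\int|s-\hat s|^2\le2^{-j_*}\|d_k'\|^2$, which tends to zero uniformly over paths.

The equation $dY=\sum_l\hat s_l\,dt+d\beta$ has a unique solution, obtained by finite recursion. Let $\hat P_\theta$ be its law. The relative entropy of $P_\theta$ with respect to $\hat P_\theta$ is $\frac12E\|\sum_l(s_l-\hat s_l)\|^2$. By Pinsker's inequality, $\hat P_\theta\to P_\theta$ in total variation. The expected energies also converge, since the energies are bounded.

It thus suffices to sample $\hat P_\theta$. We choose $M$ and $j_*$ so that Steps 1 and 2 together change the law by at most $\eta$ and at most double $\Lambda_\theta$.

For $0\le j\le j_*$, divide each block into $2^j$ equal *cells* of level $j$. For a cell $I$ in block $k$ with left endpoint $t_I=kb+bz_I$, put

$$c_I=d_k(0)\ \ (j=0),\qquad c_I=d_k(z_I)-d_k(\lfloor z_I\rfloor_{j-1})\ \ (j\ge1).$$

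The agent knows $c_I$ at time $t_I$. The sum of $c_I$ over the cells containing $kb+bz$ is $d_k(\lfloor z\rfloor_{j_*})$. At a fixed level the increments are taken over disjoint intervals, so (7) gives

$$\sum_{I\text{ of level }j\text{ in block }k}|c_I|\lesssim\mathbf 1_{k>0}+\sqrt{e_k}. \tag{8}$$

*Step 3: Splitting the noise.* Let $\kappa_j=2^{-j/4}/(2\sqrt L)$. Since $L\sum_j\kappa_j^2<1$, for a suitable $\kappa$ we can write

$$\beta=\kappa\beta_*+\sum_l\sum_{j\le j_*}\kappa_j\beta_{l,j}$$

with independent standard Brownian motions $\beta_*$ and $\beta_{l,j}$.

On a level-$j$ cell $I$ of agent $l$, the increment of $\beta_{l,j}$ is a Brownian bridge plus $(t-t_I)|I|^{-1/2}$ times an independent standard normal vector. Adding the drift $b^{-1/2}c_I$ to $\kappa_j\beta_{l,j}$ on $I$ amounts to replacing this normal vector by a vector $Z_I$ with identity covariance and mean

$$a_I=2^{-j/2}c_I/\kappa_j=2\sqrt L\,2^{-j/4}c_I. \tag{9}$$

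Now define a slotted protocol. Its coins contain $\omega$, $\beta_*$, all the bridges, and independent coins for each use of Proposition 2. Each agent has two kinds of slots:

- At the start of block $k\ge1$, it writes the coefficients of $q_k(z)-q_{k-1}(z+1)$.
- At the start of cell $I$, it writes the vector $\nu_I$ obtained by applying Proposition 2 to the coordinates of $a_I$.

Order the slots by time, with a fixed rule for ties. Any contents of the slots determine polynomials $q_k$ and vectors $Z_I$, and hence a continuous path $Y$. The path up to time $t$ depends only on the coins and on slots with times strictly before $t$. Each owner can therefore compute its message from the earlier slots.

In the true run, $Z_I-a_I$ is standard normal given $\omega$, $\beta_*$, the bridges and the coins of earlier slots. These vectors are consequently independent of each other and of $\omega$, $\beta_*$ and the bridges. They reconstruct independent Brownian motions $\beta_{l,j}$ for which $dY=\sum_l\hat s_l\,dt+d\beta$. Thus the run samples $\hat P_\theta$ exactly.

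*Step 4: The weight.* To describe an event, first write in unary how many blocks have passed since the owner's preceding event, or since block zero if there is none. Then write the kind of slot, the level $j$ in unary, and $j$ bits locating the cell. Finish with the signs and the unary absolute values of the content $\nu$. Take $j=0$ for a polynomial slot.

The block counts of one agent sum to at most $m-1$. The rest of a word has length $\lesssim(1+j)\|\nu\|_1$. By (8), (9) and Proposition 2, the agent's expected total length is at most a constant times

$$m-1+\sum_kE\big(\mathbf 1_{k>0}+\sqrt{e_k}\big)\sum_{j\ge0}(1+j)2^{-j/4}\ \lesssim\ m-1+\sum_kE\sqrt{e_k}.$$

We have $\tau(m-1)\le T'$. Since $b\le\tau$ and $r\ge1$,

$$\tau\sqrt{e_k}\le\Big(b\,\tau^{2r+1}\int_{kb}^{(k+1)b}|g|^2\Big)^{1/2}\le b+\tau^{2r+1}\int_{kb}^{(k+1)b}|g|^2 .$$

Summing over blocks and agents gives $EV_*\lesssim\Lambda_\theta$.

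Part (b) now follows from Proposition 3. For (a), stop that protocol before its cost exceeds $V$ and output the path given by the board. By Markov's inequality, the board is incorrect with probability at most $9L\,EV_*/V$. □

To apply the theorem to (1), fix a strategy, a time $T'\le T$ and a deterministic *reference control* $\bar u$. Let $\bar x$ be the noise-free trajectory from $x_0$ under $\bar u$. Then

$$x=\bar x+\sqrt\varepsilon\,\xi+\sum_lx_l,\qquad x_l(t)=\int_0^te^{A(t-s)}B_l(u_l-\bar u_l)\,ds.$$

Append the whole path of $w$ to the seed. The process $v$ remains a Brownian motion in the enlarged filtration. Put

$$Y(t)=\varepsilon^{-1/2}\Big(y(t)-\int_0^tC(\bar x+\sqrt\varepsilon\,\xi)\,ds\Big),\qquad s_l=\varepsilon^{-1/2}Cx_l.$$

By the definition of $r_l$, this is a signaling system with $\beta=v$ and

$$g_l=\varepsilon^{-1/2}\big[CA^{r_l}x_l+CA^{r_l-1}B_l(u_l-\bar u_l)\big],\qquad \mathcal E_{l,\theta}\lesssim\varepsilon^{-1}E\int_0^{T'}|u_l-\bar u_l|^2dt. \tag{10}$$

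On paths where $u_l$ ceases to be integrable, set $x_l$ and $g_l$ to zero from then on. From a sample of the seed and $Y$, every agent recovers $y$, and agent $l$ recovers $u_l$ and $x_l$.

## IV. Signaling through the plant

We next send bits by pulses that leave no trace in the state.

**Proposition 4:** Under Assumption 1, for each agent $l$ and each interval $I\subset[0,T]$, there is an input $\pi_I$ of that agent, supported in $I$, with the following properties.

1. Its state response from zero vanishes outside $I$.
2. Its output response $\psi_I$ satisfies $\|\psi_I\|=1$, and $\|\pi_I\|^2\lesssim|I|^{-2r_l}$.
3. $\int_I\psi_I^\top C\tilde x\,dt=0$ for every noise-free trajectory $\tilde x$ on $I$, from any state, under controls $(u_1^{h_1},\dots,u_L^{h_L})$ with $h_1,\dots,h_L\in S$.

*Proof:* Let $\chi$ be the characteristic polynomial of $A$, let $Q(z)=\chi(z)\chi(-z)$, and write $\partial=d/dt$. Choose $a$ with $CA^{r_l-1}B_la\ne0$. Fix a nonzero $\varphi\in C_c^\infty(0,1)$, and let $\varphi_I$ be its affine rescaling to $I$.

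Before normalization, take $\pi_I=a\,\chi(\partial)Q(\partial)\varphi_I$. Its state response is $\operatorname{adj}(\partial-A)B_la\,Q(\partial)\varphi_I$, which proves 1.

The output is $\psi_I=\Psi(\partial)Q(\partial)\varphi_I$, where $\Psi(z)=C\operatorname{adj}(z-A)B_la$ has degree exactly $n-r_l$. With $b=|I|$, scaling gives $\|\pi_I\|\lesssim b^{1/2-3n}$. The quantity $b^{3n-r_l-1/2}\|\psi_I\|$ extends continuously to $b\in[0,T]$. It never vanishes, because a nonzero compactly supported function solves no nontrivial homogeneous linear equation with constant coefficients. Normalizing proves 2.

By (3) and the Cayley–Hamilton theorem, $\chi(-\partial)$ annihilates the nominal controls. Thus $\chi(-\partial)\tilde x$ is a free trajectory, and $Q(\partial)\tilde x=0$. Since $Q$ is even, integration by parts proves 3. □

Suppose that on $I$ each agent applies its component of some nominal control, and agent $l$ adds $\alpha\sqrt\varepsilon\,\pi_I$. Every agent can then compute

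$$\varepsilon^{-1/2}\int_I\psi_I^\top dy=\alpha+\zeta_I,\qquad \zeta_I=\int_I\psi_I^\top(dv+C\xi\,dt). \tag{11}$$

The variable $\zeta_I$ is centered Gaussian with variance in $[1,K]$. Taking differences in property 3 shows that $\psi_I$ is orthogonal to the output of every free trajectory. Hence $\zeta_I$ depends only on the noise increments within $I$.

The next scheme adapts the repeated-correction method for zero-error Gaussian feedback communication [6], [14].

**Proposition 5:** In an interval of length $b$ on which a fixed nominal control is applied, agent $l$ can convey one bit to all agents with probability one. The pulses leave the state at the end of the interval unchanged and have expected energy $\lesssim\varepsilon b^{-2r_l}$.

*Proof:* Divide the interval into consecutive pieces $I_j$ of lengths $b2^{-j}$, $j\ge1$. The agents keep a public tentative bit, initially zero. In $I_j$ the sender uses $\alpha=2^j$ if the tentative bit is wrong, and $\alpha=0$ otherwise. Everyone flips the tentative bit if the statistic (11) exceeds $2^{j-1}$.

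After $I_j$ the tentative bit is right unless $|\zeta_{I_j}|\ge2^{j-1}$, an event of probability at most $2\exp(-4^j/K)$. By the Borel–Cantelli lemma, almost surely only finitely many pulses are sent and the limiting bit is right. The expected energy is at most a constant times

$$\varepsilon b^{-2r_l}\Big(1+\sum_{j\ge2}4^{j(r_l+1)}\exp(-4^{j-1}/K)\Big)\lesssim\varepsilon b^{-2r_l}.\qquad\square$$

A whole protocol can be executed in this way, using $\omega$ as its coins. Since decoding is almost surely correct, the schedule of intervals is determined by $\theta$ and $\omega$. It is therefore independent of the noise, and the energy bounds add.

## V. Target-approaching control

**Theorem 2.** Let $0<f<\infty$, and let Assumptions 1 and 2 hold. There is a constant $\varepsilon_0>0$ such that, for all $\varepsilon\le\varepsilon_0$, all $N_1,\dots,N_L$ and every target matrix with entries in $S$,

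$$\Delta(H)\asymp\min\{1,\ R(H;\tau(\varepsilon))\}. \tag{12}$$

Moreover, for every distribution $\mu$ and every $\delta\in(0,1)$,

$$\Delta_\mu(H)+\varepsilon\gtrsim\delta^2\min\{1,\ D_\delta^\mu(H;\tau(\varepsilon))\}. \tag{13}$$

*Proof.* The claims are trivial for constant $H$. Otherwise write $\tau=\tau(\varepsilon)$ and $R=R(H;\tau)$, and note that

$$\min\{1,R\}\ge\tau_{\min}\ge\varepsilon^{1/3}. \tag{14}$$

*Lower bound.* By Assumption 2 and continuity, there are constants $\gamma>0$ and $t_0\in(0,T]$ such that

$$\|u_l^h-u_l^{h'}\|_{L^2(0,T')}\ge2\gamma\sqrt{T'}$$

for all $l$, all $h\ne h'$ in $S$ and all $T'\le t_0$.

Fix a strategy. Let agent $l$ guess the point $h\in S$ for which $u_l^h$ is nearest to its own control in $L^2(0,T')$. If any guess is wrong, then $\|u-u^{H_\theta}\|^2\ge\gamma^2T'$. This has probability at most $\rho_\theta/(\gamma^2T')$.

Take $\bar u=0$ in (10). The nominal controls are bounded and $\tau_l^{2r_l+1}=\varepsilon$, so $\Lambda_\theta\lesssim T'+\rho_\theta$. Apply Theorem 1(a) with $\eta=\delta/3$, and let the agents guess from the simulated path. This gives a protocol of cost at most $V$ whose error probability on $\theta$ is at most

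$$\frac\delta3+\frac{K(T'+\rho_\theta)}V+\frac{\rho_\theta}{\gamma^2T'}. \tag{15}$$

Let $\rho>0$ be an upper bound for either the maximum or the $\mu$-average of $\rho_\theta$. Choose

$$T'=\max\{1,3\gamma^{-2}\}\,\rho/\delta,\qquad V=6KT'/\delta.$$

If $T'>t_0$, then $\rho\gtrsim\delta$. Otherwise the corresponding maximum or average of (15) is at most $\delta$, and $V\lesssim\rho/\delta^2$.

In the average case, fixing the coins and using Proposition 1 gives (13). In the worst case, $\delta=1/3$ gives

$$\max_\theta\rho_\theta\gtrsim\min\{1,R\}. \tag{16}$$

Proposition 1 now gives the lower bound in (12), because (14) absorbs the term $K\varepsilon$ for small $\varepsilon$. The derivation of (16) is equally valid for $f=\infty$.

*Upper bound.* The agents keep a public estimate $\hat h_t\in S$, initially arbitrary. They apply $u^{\hat h_t}(t)$ and add pulses.

For each $i\ge1$, take the plurality of $O(i)$ independent runs of an optimal protocol with its guess made public. This has error probability at most $8^{-i}$ and cost at most $K_1iR$. In *stage* $i$, execute it by Proposition 5, giving each bit of agent $l$ an interval of length $2^i\tau_l$. Allot the stage the time $T_i=K_1i2^iR$, and set $\hat h$ to its output when that time ends. Run in order as many stages as fit in $[0,T/4]$. Call this number $m$, which may be zero.

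A bit of agent $l$ in stage $i$ has expected energy

$$\lesssim\varepsilon(2^i\tau_l)^{-2r_l}\le4^{-i}\tau_l.$$

The total expected pulse energy is thus $\lesssim\sum_ii4^{-i}R\lesssim R$. Since $T/4<T_1+\dots+T_{m+1}\le2T_{m+1}$, we also have

$$\int_0^T\Pr(\hat h_t\ne H_\theta)\,dt\le\sum_{i=1}^m8^{1-i}T_i+8^{-m}T\lesssim\sum_{i\ge1}8^{-i}T_i\lesssim R. \tag{17}$$

Hence $\rho_\theta\lesssim R$. Alternatively, one fixed nominal control gives $\rho_\theta\lesssim1$. Proposition 1 and (14) complete the proof. □

**Remark 1.** Theorem 2 needs no controllability assumption. It shows that a simple architecture is optimal in order: compute the target by a digital protocol sent through the plant, while following the nominal control for the current estimate.

**Remark 2.** The common seed can be removed, here and in Theorem 3. Reserve an initial interval $I$ of length $\tau_{\min}$ in which no pulse is sent. By (11), all agents observe the nondegenerate Gaussian variable $\zeta_I$, which is independent of the later noise increments. It supplies the coins, and the delay changes only the constants.

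When the relative degrees agree, a common sensor is not needed either.

**Corollary 1.** In the setting of Theorem 2, let all $r_l$ equal $r$. Suppose that agent $l$ observes only $dy_l=Cx\,dt+\sqrt\varepsilon\,dv_l$, with independent noises $v_l$, and that the common seed is available. Define $J^{\rm pub}$ with the same sensors. Then, for small $\varepsilon$,

$$\Delta(H)\asymp\min\{1,\ \varepsilon^{1/(2r+1)}R(H)\}.$$

*Proof.* Proposition 1 is unchanged. For the lower bound, apply (16) to the stacked output $(y_1,\dots,y_L)$.

For the upper bound we use the theorem of Rajagopalan and Schulman [15]. On a fixed network, a $k$-round protocol with one bit per link per round can be simulated in $O(k)$ rounds over independent binary symmetric channels of fixed positive capacity, with failure probability $e^{-\Omega(k)}$.

Let each agent keep its own estimate, updated at the ends of stages. In stage $i$, give every use of every directed link a separate interval of length $2^i\varepsilon^{1/(2r+1)}$. Send a bit with $\alpha=\pm(\operatorname{Var}\zeta_I)^{1/2}$, and decode it by the sign of (11). These are independent binary symmetric channels with a fixed crossover probability. By property 3, this holds even when the agents' estimates differ.

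Thus $O(iR(H))$ channel uses make all estimates right with probability at least $1-8^{-i}$. The bounds on time and energy, and (17) for each agent, follow as before. □

## VI. Target-achieving control

Exact realization requires the agents to become certain of the target. Define

$$\rho_0(H)=\inf\{\rho>0:\ R_0(H;\tau(\varepsilon/\rho))\le1\},$$

where $\tau(\cdot)$ is given by (4).

**Theorem 3.** Let $f=\infty$, so that $G=0$ and $(A,B)$ is controllable, and let Assumptions 1 and 2 hold. There is a constant $\varepsilon_0>0$ such that, for $\varepsilon\le\varepsilon_0$, every target matrix with entries in $S$ can be realized almost surely with finite expected energy, and

$$\Delta(H)\asymp R(H;\tau(\varepsilon))+\rho_0(H). \tag{18}$$

If all relative degrees equal $r$, this reads

$$\Delta(H)\asymp\varepsilon^{1/(2r+1)}R(H)+\varepsilon R_0(H)^{2r+1}. \tag{19}$$

*Proof.* We may assume that $H$ is not constant. Write $R=R(H;\tau(\varepsilon))$.

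*Upper bound.* On $[0,T/4]$, run the stages from the proof of Theorem 2. Keep the resulting estimate until time $T/2$.

Take $\rho>\rho_0(H)$ and put $\tau'=\tau(\varepsilon/\rho)$. There is a zero-error protocol with public guess and expected $\tau'$-cost at most a constant $K_2$. An *attempt* runs it with fresh coins and aborts before the cost exceeds $2K_2$. Each attempt succeeds with probability at least $1/2$.

From time $T/4$, make attempts until one succeeds. In attempt $i$, give each bit of agent $l$ an interval of length $T\tau_l'/(16K_2i^2)$. All attempts together take time at most $T/4$. Since $\varepsilon(\tau_l')^{-2r_l}=\rho\tau_l'$, Proposition 5 bounds their expected energy by a constant times

$$\sum_{i\ge1}2^{1-i}i^{4n}\rho\lesssim\rho.$$

At time $T/2$ all agents almost surely know $H_\theta$. They also know $x(T/2)$, because $G=0$ and the pulses leave no trace. By (17), its deviation from the nominal trajectory for $H_\theta$ has mean square $\lesssim R$.

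On $[T/2,T]$ they apply $u^{H_\theta}$ plus the minimum-energy control that cancels this deviation at time $T$. This control exists by joint controllability, and each agent can compute its own component. Thus $x(T)=H_\theta$ almost surely, and $\rho_\theta\lesssim R+\rho$.

*Lower bound.* Fix a target-achieving strategy and put $\rho=\max_\theta\rho_\theta$. By (14) and (16), $\rho\ge\varepsilon$ when $\varepsilon$ is small. The prices $\tau'=\tau(\varepsilon/\rho)$ therefore satisfy

$$\tau_l'\le\min\{1,\rho^{-1/(2r_l+1)}\}. \tag{20}$$

For each $h\in S$, define a protocol $\Pi_h$ as follows. Apply Theorem 1(b) with $T'=T$, prices $\tau'$ and reference control $u^h$. Then let agent $l$ write either $x_l(T)$, rounded to a fixed grid, or its choice $\theta_l$, whichever has the shorter description. In the latter case everyone can compute $x_l(T)$. Output the point of $S$ nearest to the resulting approximation of $\bar x(T)+\sum_lx_l(T)$.

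Choose the grid so that the total rounding error is less than half the minimum distance in $S$. Under the true law the output is then almost surely $H_\theta$. So every $\Pi_h$ errs with probability at most $\eta$ on every $\theta$.

Suppose that $H_\theta=h$. Then (10) gives $\Lambda_\theta\lesssim1$, so the simulation has expected cost $\lesssim1$. Under the true law, $E|x_l(T)|^2\lesssim\rho$, and each final announcement has expected length $\lesssim\log(2+\rho)$. By (20), its expected cost is $\lesssim1$. Its length never exceeds $2+\log_2N_l$, so the same bound holds in the simulation when $\eta$ is small enough. Thus $\Pi_{H_\theta}$ has expected cost $\lesssim1$ on $\theta$.

Run the protocols $\Pi_h$ in parallel, always advancing one that has spent least, and stop when one halts. The expected cost is $\lesssim1$ on every $\theta$, and the error probability is at most $|S|\eta$.

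Take $\eta\le1/(2|S||\Theta|)$. With probability at least $1/2$, the coins make this protocol right on all $\theta$ simultaneously. Conditioning the coins on that event gives a zero-error protocol and at most doubles the expected cost. Hence $R_0(H;\tau')\le K_3$ for a constant $K_3\ge1$. Multiplying $\rho$ by $K_3^{2n+1}$ divides each price by at least $K_3$. Therefore $\rho_0(H)\lesssim\rho$.

Together with (16), this gives $\rho\gtrsim\min\{1,R\}+\rho_0(H)$. To remove the cap, take any $\rho'>\max\{1,\rho_0(H)\}$. Since $\tau_l(\varepsilon)\le\rho'\tau_l(\varepsilon/\rho')$,

$$R\le3R_0(H;\tau(\varepsilon))\le3\rho'.$$

Thus $R\lesssim\min\{1,R\}+\rho_0(H)$, and Proposition 1 gives (18). For equal degrees, the definition gives $\rho_0(H)=\varepsilon R_0(H)^{2r+1}$, which is (19). □

**Corollary 2.** Under the hypotheses of Theorem 2 or Theorem 3, fix a nonconstant $H$ and let $\mu$ be uniform. Let $r_*$ be the largest relative degree among the agents on whose choices $H$ depends. As $\varepsilon\to0$, both $\Delta(H)$ and $\Delta_\mu(H)$ have order $\varepsilon^{1/(2r_*+1)}$. Here the constants may depend on $H$.

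*Proof.* Every agent on whose choice $H$ depends must speak in some run, since the others must guess $H_\theta$. Conversely, it suffices that these agents announce their choices. So $R(H;\tau(\varepsilon))$ has the stated order, and $\rho_0(H)=O(\varepsilon)$. Finally, $\Delta/|\Theta|\le\Delta_\mu\le\Delta$. □

As an example, we return to Section II-A. The state is $(e,\dot e)$, with $B_1=-B_2=(0,1)^\top$ and $C=(1,0)$, so $r_1=r_2=2$. By (3), the initial nominal controls for the two targets differ by

$$\pm\frac{5(T/f+T^2)}{\det(f^{-1}I+W)}\ne0,$$

so Assumption 2 holds. Let each agent have $N=2^k\ge4$ choices. Known complexities [11], [16] give the following orders. In each row $R_0(H)\asymp\log N$.

| The agents meet if and only if | $R(H)$ | Target-approaching $\Delta$ | Target-achieving $\Delta$ |
|---|---|---|---|
| $\theta_1=\theta_2$ | $1$ | $\varepsilon^{1/5}$ | $\varepsilon^{1/5}+\varepsilon\log^5N$ |
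| $\theta_1\ge\theta_2$ | $\log\log N$ | $\min\{1,\varepsilon^{1/5}\log\log N\}$ | $\varepsilon^{1/5}\log\log N+\varepsilon\log^5N$ |
| $\theta_1,\theta_2\in\{0,1\}^k$ have even inner product | $\log N$ | $\min\{1,\varepsilon^{1/5}\log N\}$ | $\varepsilon^{1/5}\log N+\varepsilon\log^5N$ |

In the last row, $D^\mu_{1/10}(H)\gtrsim\log N$ for uniform $\mu$ [11]. By (13), the target-approaching entry is then also the order of the uniform average excess cost.

## VII. Conclusions

Under Assumptions 1 and 2 and small noise, communication complexity determines the order of the worst-case excess control cost in linear choice-based systems with a common noisy output. The relative degree of an agent sets the price of its bits. Bounded-error complexity governs approach to the target, and zero-error complexity enters when the target must be reached exactly. In the absence of state disturbance, joint controllability suffices for exact realization of compatible and incompatible targets alike.

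We have not determined sharp constants. For the average cost, our bounds match for each fixed target matrix under uniform choices, and in the target-approaching problem whenever $D^\mu_\delta$ has the order of $R$ for a fixed $\delta$. We do not have a formula that is uniform over all target matrices and distributions. Target sets that violate Assumption 2, and exact realization with private sensors, also remain open.
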